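# NEARLY OPTIMAL INDIVIDUAL REGRET BETWEEN OBLIVIOUS AND ADAPTIVE ADVERSARIES IN COOPERATIVE BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study individual regret in cooperative multi-armed bandits, where $V$ agents on a connected graph play $K$ common arms for $T$ rounds and messages cross one edge per round. Adaptive adversaries were recently shown to be polynomially stronger than oblivious ones in this model. We ask what an adversary must see, and how soon, to have this advantage. We let it observe each agent's actions with an arbitrary latency, possibly infinite.

We give one algorithm, told neither the graph nor the latencies, under which every agent $v$ has regret $\widetilde{\mathcal O}(\sqrt{\kappa_vT})$ plus a term independent of $T$. Here $\kappa_v=\min_r\{\vartheta_v(r)+K/b_v(r)\}$, where $b_v(r)$ counts the agents within distance $r$ of $v$, and $\vartheta_v(r)$ is the value of a Turán extremal problem for positive definite sequences. For long horizons we prove lower bounds that match up to logarithms. They cover every graph for a broad natural class of latencies and for random latencies, and every choice of latencies on suitable graphs.

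The separation turns out to be decided by a single round. On a path, an adversary that learns each action exactly when $v$ does forces regret $K^{1/4}\sqrt T$. If it is one round slower, the rate is $\sqrt T$. If fair coins decide where it is slower, the rate is $K^{1/6}\sqrt T$.

## 1 INTRODUCTION

In cooperative bandits, agents facing the same losses exchange observations over a network (Awerbuch & Kleinberg, 2008; Cesa-Bianchi et al., 2019). An agent that listens to a larger neighborhood receives more data, but the data are older. A basic problem is to determine how much this staleness costs each agent.

Anonymous (2027) recently found that the cost depends on the adversary. For long horizons and up to logarithms, the worst-graph individual regret is $\sqrt{KT/V}+\sqrt T$ against an oblivious adversary and $\sqrt{KT/V}+K^{1/4}\sqrt T$ against an adaptive one. A single bandit player exhibits no such polynomial gap.

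These two adversaries are extremes. One sees nothing, and the other sees the whole network instantly. A reactive environment may instead see only the agent it interacts with, monitor part of the network, or suffer delays of its own. For all of these, the only available guarantee is the fully adaptive one. This leaves three questions.

1. *Which observations give the adversary its advantage?*
2. *What quantity governs individual regret between the two extremes?*
3. *Can one algorithm attain this regret at every agent without knowing what the adversary sees?*

**Contributions.** Call a lag $s$ *private* for $v$ if some agent's action from $s$ rounds ago has reached $v$ but has not reached the adversary. Our bounds depend on the adversary only through the set of private lags. Table 1 gives examples.

- We give one algorithm with regret $\widetilde{\mathcal O}(\sqrt{\kappa_vT}+D^4)$ for every graph of diameter $D$, every agent, and all latencies. The term $\vartheta_v(r)$ in $\kappa_v$ is the largest long-run variance of a unit-variance stationary process whose correlations vanish at private lags and from lag $r$ on. A variant has no dependence on $D$.
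- We prove matching lower bounds, up to logarithms, even for policies that know the latencies and sacrifice all other agents. On every graph, they cover arbitrary sets of watched agents, uniform delays, adversaries located in the network, and random latencies. On suitable graphs they cover every set of private lags, so $\vartheta_v$ cannot be replaced by a polynomially smaller quantity.
- We deduce that the adaptive advantage is fragile. One unwatched neighbor removes it, and so does one extra round of latency. In particular, for $V\ge2$ an adversary that adapts only to the agent's own actions is no stronger than an oblivious one, up to logarithms and for long horizons.

**Table 1:** Regret divided by $\sqrt T$, up to logarithms, at the endpoint $v$ of a path with $V\ge K$ agents and a long horizon. The first two rows follow from Anonymous (2027). The others follow from Theorem 4.3.

| The adversary sees | Earlier upper bound | Minimax rate |
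|---|---|---|
| nothing | $1$ | $1$ |
| every action, no later than $v$ does | $K^{1/4}$ | $K^{1/4}$ |
| every action, one round after $v$ does | $K^{1/4}$ | $1$ |
| only the actions of $v$ | $K^{1/4}$ | $1$ |
| everyone immediately, except one agent at distance $c\ge1$ | $K^{1/4}$ | $\min\{\sqrt c,K^{1/4}\}$ |
| every action, with latency $a$ | $K^{1/4}$ | $1+(K/a)^{1/4}$ |
| each agent when $v$ does or one round later, by a fair coin | $K^{1/4}$ | $K^{1/6}$ |

**Related Work.** Cesa-Bianchi et al. (2019) bound average regret on a graph. Bar-On & Mansour (2019) and Yi & Vojnović (2023) bound individual regret in terms of degrees, and Qiu et al. (2026) treat agent-specific losses under gossip. These works assume an oblivious adversary. Bubeck et al. (2020) separate oblivious from adaptive adversaries in the different model with collisions.

The closest work is Anonymous (2027), from which we take two ideas. Their oblivious algorithm offsets the staleness of a shared distribution by favoring arms that the agent recently found good. Our bets extend this to other agents' observations, and learn which observations remain useful. Their adaptive lower bound redraws an arm's loss when news of it could reach the target, and we follow their transcript and counting argument. The Gaussian process that replaces their redrawn losses is new, as is Lemma B.1, which lets it absorb observations without being redrawn.

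The extremal problem defining $\vartheta_v$ is known as Turán's problem (Kolountzakis & Révész, 2006) and is a relative of the theta function of Lovász (1979). Its square-root behavior on random sets is known in finite groups (Matolcsi & Ruzsa, 2014). We also use interleaved learners for delayed feedback (Weinberger & Ordentlich, 2002) and the AdaHedge learning rate (de Rooij et al., 2014).

## 2 PRELIMINARIES

The agents $[V]$ are the vertices of a connected graph $G$ of diameter $D$, and there are $K\ge2$ arms. In round $t$ the adversary fixes $\ell_t\in[0,1]^K$. Each agent $u$ plays an arm $I_t^u$, observes $\ell_t(I_t^u)$, and sends arbitrary messages to its neighbors. Initially an agent knows $K,V,T$, its index, and its neighbors. Write
$$d_v(u)=\max\{1,\operatorname{dist}(u,v)\},\qquad D_v=\max_u d_v(u),\qquad b_v(r)=|\{u:\operatorname{dist}(u,v)\le r\}|.$$
Agent $v$ can use the round-$p$ observation of $u$ from round $p+d_v(u)$ on.

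**Adversary.** A *latency profile* assigns $\tau_u\in\{1,2,\dots,\infty\}$ to each agent. A *$\tau$-adversary* chooses $\ell_t$ as a function of an independent seed and the actions $\{I_p^u:p+\tau_u\le t\}$. It knows the algorithm but sees neither messages nor coins. Thus $\tau\equiv\infty$ is oblivious and $\tau\equiv1$ adapts to all past actions.

**Objective.** The individual regret of $v$ is
$$R^v(T)=\max_{i\in[K]}\mathbb E\sum_{t=1}^T\big(\ell_t(I_t^v)-\ell_t(i)\big).$$
Let $R_v^*(T,\tau)$ be its minimax value against $\tau$-adversaries, over all cooperative policies that know $G$, $\tau$, and $v$.

**Private lags and the Turán constant.** The private lags of $v$ form the set
$$H_v=\{s\ge1:\ d_v(u)\le s<\tau_u\text{ for some agent }u\}.$$
An even sequence $\gamma:\mathbb Z\to\mathbb R$ is *$r$-admissible* if $\gamma(0)=1$, if $\gamma(s)=0$ whenever $|s|\ge r$ or $|s|\in H_v$, and if
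$$\widehat\gamma(\omega)=\sum_s\gamma(s)\cos(s\omega)\ge0\quad\text{for all }\omega.$$
With $\sigma(\gamma)=\sum_s\gamma(s)$, define
$$\vartheta_v(r)=\max_{\gamma\ r\text{-admissible}}\sigma(\gamma),\qquad \kappa_v(\tau)=\min_{r\ge1}\Big\{\vartheta_v(r)+\frac K{b_v(r)}\Big\}.$$
The function $\vartheta_v$ is nondecreasing and at least one. Hence the minimum is attained at some $r\le D_v$, and $\kappa_v(\tau)\ge1+K/V$.

If all lags are private, then $\kappa_v=1+K/V$. If none is, then $\vartheta_v(r)=r$, attained by $(1-|s|/r)_+$ (see Lemma A.1). In that case $\kappa_v$ equals, up to constants, the quantity in the graph-local lower bound of Anonymous (2027, Proposition D.4).

## 3 ALGORITHM

### 3.1 OVERVIEW AND HIGH-LEVEL IDEAS

Nearly all the time, every agent samples from one shared distribution, updated in blocks long enough for messages to cross the graph. The regret of this distribution is about $\sqrt{Q+KT/V}$, where $Q$ sums the variances of the block losses. Correlations between rounds can raise $Q$ from order $T$ to order $DT$.

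The agents profit from these correlations. At rare secret rounds, each agent may *bet* by replaying an arm that someone played recently. A correlation at a private lag makes such a bet profitable, because the adversary does not know which arm will be replayed. Correlations at lags beyond $r$ can be exploited by pooling $b_v(r)$ agents, up to sampling noise $K/b_v(r)$. The remaining correlations contribute at most $\vartheta_v(r)$ per round. So either $Q=\mathcal O(\kappa_vT)$, or the profit of $v$ pays for the excess. This is why one shared distribution can serve agents whose optimal rates differ.

### 3.2 THE SHARED DISTRIBUTION

Let $q=\max\{D,1\}$. At the start, the agents play arbitrarily and flood their neighborhoods, and agent 1 floods a random seed. After $q$ rounds everyone knows $G$, $q$, and the seed. The remaining rounds are cut into blocks $\mathcal B_1,\mathcal B_2,\dots$ of length $q$, and fewer than $q$ leftover rounds are played arbitrarily. All coins, actions, and observations are flooded, so everyone has the data of block $k$ before block $k+2$.

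In each round $t\in\mathcal B_k$, each agent $u$ independently draws an arm $J_t^u\sim w_k$ and a fair bit $C_t^u$. It plays $J_t^u$ unless it bets, and it never bets when $C_t^u=1$. Set
$$\widehat\ell_t(i)=\frac{2\ell_t(i)}{Vw_k(i)}\sum_uC_t^u\mathbf 1\{J_t^u=i\},\qquad \widehat L_k=\sum_{t\in\mathcal B_k}\widehat\ell_t,\qquad L_k=\sum_{t\in\mathcal B_k}\ell_t .$$
Let $\sum'$ range over blocks $k'<k$ with the parity of $k$. The shared distribution is
$$w_k(i)\propto\exp\Big(-\eta_k\sum\nolimits'\widehat L_{k'}(i)\Big),\qquad \frac1{\eta_k}=2q+\frac{\sum'\delta_{k'}}{\log K},\tag{1}$$
where $\delta_k=\langle w_k,\widehat L_k\rangle+\eta_k^{-1}\log\langle w_k,e^{-\eta_k\widehat L_k}\rangle\ge0$.

### 3.3 BETS

The seed determines independent *betting rounds* $\xi_k$. Each round of $\mathcal B_k$ equals $\xi_k$ with probability $1/q^2$. With the remaining probability, the block has no betting round.

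Fix a block and write $w=w_k$. For an earlier round $p$ of the block and $J=J_p^u$, define the replay distributions
$$\rho^+(u,p)=w+(1-\ell_p(J))(e_J-w),\qquad \rho^-(u,p)=w+\ell_p(J)(e_J-w),$$
where $e_J$ is the point mass at $J$. For each $r\le q$, cut the block into consecutive *$r$-pieces* of length $r$, the last possibly shorter. Agent $v$ has the following *rules*. Each rule $f$ proposes a distribution $c_t^f$ for a bet in round $t$.

- The *null rule* proposes $w$.
- The *single-source rule* $(r,u,s,\pm)$, where $d_v(u)\le s<r\le q$, proposes $\rho^\pm(u,t-s)$ if $t-s$ and $t$ lie in one $r$-piece. Otherwise it proposes $w$.
- The *pooled rule* $r\le q$ proposes
$$w+\frac1{q\,b_v(r)}\sum_{u:\operatorname{dist}(u,v)\le r}\ \sum_p\big(\rho^+(u,p)-w\big),$$
where $p$ ranges over the earlier $r$-pieces whose index has the parity of the piece containing $t$.

Every proposal is a probability distribution that $v$ can compute in time. There are at most $F=4V^3$ rules. Agent $v$ weighs them by
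$$\pi_k(f)\propto\exp\Big(-\zeta\sum\nolimits'\widehat y_{k'}(f)\Big),\qquad \zeta=2q\sqrt{\frac{\log F}{(1+4K/V)T}},\tag{2}$$
where $\widehat y_k(f)=\langle c_{\xi_k}^f,\widehat\ell_{\xi_k}\rangle$, or zero if the block has no betting round.

> **Algorithm 1: Cooperative learning with secret bets, for agent $v$**
>
> 1. Learn $G$ and the seed during the first $q$ rounds.
> 2. At the start of block $k$, compute $w_k$ and $\pi_k$ by (1) and (2).
> 3. In each round $t\in\mathcal B_k$, draw $J_t^v$ and $C_t^v$. If $t=\xi_k$ and $C_t^v=0$, play an arm drawn from $\sum_f\pi_k(f)c_t^f$. Otherwise play $J_t^v$.
> 4. Forward all new information to every neighbor.

Define the total block variance and the profit of the best rule of $v$ by
$$Q=\mathbb E\sum_k\operatorname{Var}_{i\sim w_k}L_k(i),\qquad g_v=\max_f\ \mathbb E\sum_k\langle w_k-c_{\xi_k}^f,\ell_{\xi_k}\rangle .$$
Blocks without a betting round contribute zero to $g_v$, and the null rule gives $g_v\ge0$. The next lemma is the main step of the upper bound.

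**Lemma 3.1 (Variance or Profit).** *Against every $\tau$-adversary and for every agent $v$,*
$$Q\le12\,\kappa_v(\tau)\,T+24\,q^4g_v .$$

## 4 MAIN RESULTS

**Theorem 4.1 (Upper Bound for All Latencies).** *For every connected graph, every profile $\tau$, every $\tau$-adversary, and every agent $v$, Algorithm 1 satisfies*
$$R^v(T)=\mathcal O\Big(\sqrt{\kappa_v(\tau)\,T\log(KV)}+(D+1)^4\log K\Big).$$

The lower bound turns any admissible sequence into an adversary.

**Theorem 4.2 (Lower Bound).** *Fix $G$, $\tau$, $v$, and $r\le T$. Let $\gamma$ be $r$-admissible with $\sigma=\sigma(\gamma)>0$, and let $\beta\in(0,1]$ satisfy $|\gamma(s)|\le\beta$ for all $s\ne0$. Put $h=1+\lceil\log_2r\rceil$. Then, already with binary losses,*
$$R_v^*(T,\tau)\ge\frac{\sqrt{\underline\kappa\,T}}{170\,h^{3/2}},\qquad\text{where}\quad\frac1{\underline\kappa}=\frac1\sigma+\frac{\beta r}\sigma\cdot\frac{b_v(r-1)}K .$$

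**Theorem 4.3 (Minimax Rates).** *Let $T\ge\max\{K,D^8\}$. In each of the following cases,*
$$R_v^*(T,\tau)=\widetilde\Theta\big(\sqrt{\kappa_v(\tau)\,T}\big),$$
*and Algorithm 1 attains this rate.*

*(i) Interval profiles, on every graph. The nonprivate lags in $[1,D_v)$ form an interval $[a,c)$, possibly empty. Here*
$$\kappa_v(\tau)=\Theta\Big(\min_{r\ge1}\Big\{1+\frac{\min\{r,c\}}a+\frac K{b_v(r)}\Big\}\Big).$$
*This case applies at every agent if $|\tau_u-\tau_{u'}|\le1$ for all neighbors $u,u'$ whose latencies are both finite.*

*(ii) Random profiles, on every graph. For each $s$, an independent fair coin decides whether the agents with $d_v(u)=s$ have latency $s$ or $s+1$. With probability at least $1-\delta$ the conclusion holds, and $\vartheta_v(r)=\widetilde\Theta(\sqrt r)$ for all $r\le D_v$.*

*(iii) Every profile, provided that $D_v\,b_v(D_v-1)\le K$.*

*The hidden factors are polynomial in $\log(KV)$ and, in (ii), in $\log(1/\delta)$.*

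Case (i) allows an arbitrary set of unwatched agents. The remaining agents may be seen after a uniform delay, or by an adversary that sits at a vertex and collects information at the speed of the network. For example, suppose the adversary instantly sees exactly the agents in a set $W$. Then
$$\kappa_v(\tau)=\Theta\Big(\min\Big\{\min_{r\ge1}\Big(r+\frac K{b_v(r)}\Big),\ \ 1+\operatorname{dist}(v,[V]\setminus W)+\frac KV\Big\}\Big).$$
For $V\ge K$, a single unwatched agent thus protects $v$ as well as a clique of $K$ watched agents at the same distance.

Case (iii) covers the far end of a path attached to a clique, when $D^2\le K\le V$. Every $H\subseteq[1,D)$ arises there from the profile $\tau_u=d_v(u)+\mathbf 1\{d_v(u)\in H\}$. The minimax regret is then $\widetilde\Theta(\sqrt{\vartheta_v(D)T})$, so the Turán constant itself is the answer.

**Corollary 4.4 (Removing the Diameter).** *A variant of Algorithm 1, with the same initial knowledge, gives every agent regret*
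$$\mathcal O\Big(\sqrt{\kappa_v(\tau)\,T\log(KV)}+K^6\log^5(KVT)\Big)$$
*against every $\tau$-adversary.*

**Scope.** Theorems 4.1 and 4.2 hold for all graphs and profiles, but we do not know whether they can be made to match outside cases (i)–(iii). We make no optimality claim for short horizons. We use common losses and unrestricted messages that the adversary cannot read. The results of Anonymous (2027) are stronger in these respects and also cover stochastic losses.

# APPENDIX

## A PROOF OF THE UPPER BOUND

### A.1 SUPPORTING LEMMAS

**Lemma A.1.** *Let $\gamma$ be $r$-admissible. There are unit vectors $f_t$ with $\langle f_t,f_p\rangle=\gamma(t-p)$, and every $x\in\mathbb R^n$ satisfies*
$$\sum_{t,p\in[n]}x_tx_p\gamma(t-p)\ge\frac{\sigma(\gamma)}{n+r-1}\Big(\sum_tx_t\Big)^2.$$
*In particular, taking $n=1$ gives $\vartheta_v(r)\le r$.*

*Proof.* By the Fejér–Riesz theorem, $\widehat\gamma(\omega)=|\sum_{j=0}^{r-1}f(j)e^{ij\omega}|^2$ for a real sequence $f$. Its translates $f_t=f(\cdot-t)$ have the stated inner products, and $(\sum_jf(j))^2=\sigma(\gamma)$. The vector $\sum_tx_tf_t$ has at most $n+r-1$ nonzero coordinates, and their sum is $\pm\sqrt{\sigma(\gamma)}\sum_tx_t$. Apply Cauchy–Schwarz. □

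Given the past and $\ell_t$, the estimate $\widehat\ell_t(i)$ is unbiased and has variance at most $2/(Vw_k(i))$. Moreover, $\langle w_k,\widehat\ell_t\rangle\le2$ always.

**Lemma A.2 (The Shared Distribution).** *For every arm $i$,*
$$\mathbb E\sum_k\big(\langle w_k,L_k\rangle-L_k(i)\big)\le4\sqrt{(2Q+4KT/V)\log K}+4q\log K+8q .$$

*Proof.* Let $\nu_k=\operatorname{Var}_{i\sim w_k}\widehat L_k(i)$. Since $\widehat L_k\ge0$, we have $\delta_k\le\langle w_k,\widehat L_k\rangle\le2q$. Since $\eta_k\le1/(2q)$ and $e^x\le1+x+x^2$ for $x\le1$, we also have $\delta_k\le\eta_k\nu_k$.

Restrict all sums to one parity and put $S=\sum_k\delta_k$. For exponential weights with nonincreasing rates, the sum of the mix losses $\langle w_k,\widehat L_k\rangle-\delta_k$ exceeds $\sum_k\widehat L_k(i)$ by at most $\log K$ divided by the last rate (de Rooij et al., 2014, Lemmas 1 and 2). The regret on the estimates is therefore at most $2q\log K+2S$. By (1),
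$$S^2=\sum_k\Big(2\delta_k\sum\nolimits'\delta_{k'}+\delta_k^2\Big)\le2\log K\sum_k\nu_k+2qS,$$
so $S\le\sqrt{2\log K\sum_k\nu_k}+2q$.

The errors $\widehat\ell_t-\ell_t$ are martingale differences. Hence $\mathbb E\nu_k\le2\mathbb E\operatorname{Var}_{w_k}L_k+4qK/V$. Add the two parities and apply unbiasedness and Jensen's inequality. □

**Lemma A.3 (Choosing a Rule).** *For every agent $v$,*
$$\mathbb E\sum_k\sum_f\pi_k(f)\langle w_k-c_{\xi_k}^f,\ell_{\xi_k}\rangle\ge g_v-2\sqrt{(1+4K/V)\,T\log F}.$$

*Proof.* Condition on the earlier blocks and on $\xi_k=t$. This fixes $w_k$ and $\pi_k$. Every replayed arm has law $w_k$, so $\mathbb Ec_t^f(i)\le2w_k(i)$. The proposals are fixed before the draws of round $t$, and therefore
$$\mathbb E\,\widehat y_k(f)^2\le\mathbb E\sum_ic_t^f(i)\Big(1+\frac2{Vw_k(i)}\Big)\le1+\frac{4K}V.$$
The expected number of betting rounds is at most $T/q^2$. The standard exponential-weights bound for nonnegative losses, applied to both parities, bounds the expected regret to any fixed rule by
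$$\frac{2\log F}\zeta+\frac\zeta2\Big(1+\frac{4K}V\Big)\frac T{q^2}.$$
Substitute (2) and use unbiasedness. □

### A.2 PROOF OF LEMMA 3.1

Fix $v$ and $r\le q$, and write $b=b_v(r)$.

**A block without bets.** Given the actual history before block $k$, let $\widetilde\ell_t$ be the losses the adversary would produce if every agent played its draw $J_t^u$ throughout the block. They equal the actual losses up to and including the betting round, and throughout the block if it has none.

The variable $\xi_k$ affects no earlier action. It is therefore independent of $w_k$, the draws, and $\widetilde\ell$ in block $k$. With proposals computed from $\widetilde\ell$, every rule $f$ thus satisfies
$$\mathbb E\sum_k\sum_{t\in\mathcal B_k}\langle w_k-c_t^f,\widetilde\ell_t\rangle\le q^2g_v.\tag{3}$$

Within a block write $\langle x,y\rangle_w=\sum_iw(i)x(i)y(i)$ and $z_t=\widetilde\ell_t-\langle w,\widetilde\ell_t\rangle\mathbf 1$. A block has a betting round with probability $1/q$, and its variance never exceeds $q^2/4$. Hence
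$$Q\le\frac T4+\mathbb E\sum_k\Big\|\sum_{t\in\mathcal B_k}z_t\Big\|_w^2.\tag{4}$$
For $J=J_p^u$, the profits of the two replays are
$$\langle w-\rho^+(u,p),\widetilde\ell_t\rangle=(\widetilde\ell_p(J)-1)\,z_t(J),\qquad\langle w-\rho^-(u,p),\widetilde\ell_t\rangle=-\widetilde\ell_p(J)\,z_t(J).\tag{5}$$

**Long lags.** Define the sampling noise of the ball by
$$N_p(i)=(\widetilde\ell_p(i)-1)\left(\frac{|\{u:\operatorname{dist}(u,v)\le r,\ J_p^u=i\}|}{b\,w(i)}-1\right).$$
These are martingale differences with $\mathbb E\|N_p\|_w^2\le K/b$. By (5) and $\langle\mathbf 1,z_t\rangle_w=0$, the pooled rule earns $q^{-1}\sum_p\langle z_p+N_p,z_t\rangle_w$ in round $t$.

Let $Z_j$ and $\widehat Z_j$ be the sums of $z_t$ and of $z_t+N_t$ over the $j$th $r$-piece. Restrict to the pieces of one parity in one block, and let $n$ be their total length. Put $A=\sum_{j'<j}\langle\widehat Z_{j'},Z_j\rangle_w$, which is $q$ times the pooled rule's profit on these pieces. Replacing $Z_j$ by $\widehat Z_j$ does not change $\mathbb EA$. Consequently,
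$$\mathbb E\Big\|\sum_j\widehat Z_j\Big\|_w^2=2\mathbb EA+\sum_j\mathbb E\|\widehat Z_j\|_w^2\le2\mathbb EA+2\sum_j\mathbb E\|Z_j\|_w^2+\frac{2nK}b .$$
Removing the noise gives
$$\mathbb E\Big\|\sum_jZ_j\Big\|_w^2\le4\mathbb EA+4\sum_j\mathbb E\|Z_j\|_w^2+\frac{6nK}b .$$
Combining the two parities costs a factor of two. Summing over blocks and using (3) and (4), we get
$$Q\le\frac T4+8q^3g_v+\frac{12KT}b+8\,\mathbb E\sum_{\text{pieces}}\|Z_j\|_w^2.\tag{6}$$

**Short lags.** Let $\Psi(s)=\mathbb E\sum\langle z_p,z_{p+s}\rangle_w$, summed over all $p$ such that $p$ and $p+s$ lie in one $r$-piece. This sequence is even, vanishes for $|s|\ge r$, and has $\Psi(0)\le T/4$. Moreover,
$$\widehat\Psi(\omega)=\mathbb E\sum_{\text{pieces}}\Big\|\sum_{t\text{ in the piece}}e^{it\omega}z_t\Big\|_w^2\ge0,$$
and $\widehat\Psi(0)$ is the last expectation in (6).

Take $s\in H_v$ with $s<r$, and an agent $u$ with $d_v(u)\le s<\tau_u$. In a block without bets, no other action depends on $J_p^u$. The adversary has not seen $J_p^u$ by round $p+s$. So, given the earlier blocks, $J_p^u$ is independent of $(\widetilde\ell_p,\widetilde\ell_{p+s})$. Averaging (5) over $J_p^u$ gives $\pm\langle z_p,z_{p+s}\rangle_w$. Applying (3) to the rules $(r,u,s,\pm)$ shows that $|\Psi(s)|\le q^2g_v$. Therefore
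$$B=\sum_{s\in H_v,\ s<r}|\Psi(s)|\le q^3g_v .$$

Now set $\Psi(\pm s)$ to zero for all $s\in H_v$, and add $2B$ to $\Psi(0)$. This does not decrease $\widehat\Psi(\omega)$ at any $\omega$. The result is a nonnegative multiple of an $r$-admissible sequence, so
$$\widehat\Psi(0)\le\vartheta_v(r)\,(T/4+2q^3g_v).$$
Insert this into (6), use $1\le\vartheta_v(r)\le q$, and choose the $r$ that attains $\kappa_v(\tau)$. □

### A.3 PROOF OF THEOREM 4.1

The rounds outside the blocks cost at most $2q$. In a block, $v$ samples from $w_k$, except that it bets with probability $1/2$ in the betting round. Lemmas A.2, A.3, and 3.1, with $\kappa_v\ge1+K/V$, give
$$R^v(T)\le4\sqrt{(28\kappa_vT+48q^4g_v)\log K}-\frac{g_v}2+2\sqrt{\kappa_vT\log F}+4q\log K+10q .$$
Split the first square root. For every $g\ge0$,
$$4\sqrt{48q^4g\log K}-g/2\le384q^4\log K,$$
which proves the theorem. □

### A.4 PROOF OF COROLLARY 4.4

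We use the partition of Miller et al. (2013). Each vertex $z$ draws an exponential variable $E_z$ of rate $\lambda$, and $u$ joins the vertex maximizing the score $E_z-\operatorname{dist}(z,u)$. Each cluster induces a connected graph of diameter at most $2\max_zE_z$. At a fixed vertex, the two largest scores are within $x$ of each other with probability at most $\lambda x$.

Take $\lambda=K^{-3/2}$. Outside an event of probability $1/T$, all $E_z\le\lambda^{-1}\log(VT)$, and the agents learn their clusters in $\mathcal O(\lambda^{-1}\log(VT))$ rounds. Each cluster then runs Algorithm 1 independently. Its opponent is still a $\tau$-adversary, because the other clusters' actions are functions of the losses and of independent seeds.

With probability at least $1-2/\sqrt K$, the cluster of $v$ contains its ball of radius $K$. The values $\vartheta_v(r)$ and $b_v(r)$ for $r\le K$ are then unchanged. Since $K/b_v(K)\le1+K/V$, the value of $\kappa_v$ in the cluster is at most $2\kappa_v(\tau)$. In any cluster it is at most $1+K$. Average Theorem 4.1 over the partition. □

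## B PROOF OF THE LOWER BOUND

Fix the data of Theorem 4.2, and put $m=\lfloor1/\beta\rfloor$ and $\alpha=\sigma/(24rh^3)$. We construct Gaussian noise that is independent of everything $v$ knows, yet has a constant component of variance $\alpha$ over long stretches. This component hides the best arm.

### B.1 ERASING CORRELATIONS

Let $\mathcal D$ be the family of dyadic subintervals of $[2^{h-1}]$. Let $W_{tp}\le h$ count those containing both $t$ and $p$.

A *mask* is a set $P\subseteq[r]$ with $|P|\le m$, together with a time $t_p>p$ for each $p\in P$. It defines a symmetric $r\times r$ matrix $M$ with unit diagonal and, for $p<t$,
$$M_{tp}=\begin{cases}0,&p\in P\text{ and }t\ge t_p,\\ W_{tp}\,\gamma(t-p)/(6h^3),&\text{otherwise.}\end{cases}$$

**Lemma B.1.** *For every mask, $M-\alpha\mathbf 1\mathbf 1^\top$ is positive definite.*

*Proof.* We use dyadic chaining in the manner of Rademacher and Menshov. Take the vectors $f_t$ of Lemma A.1. For $x\in\mathbb R^r$, extended by zeros, put $y_I=\sum_{t\in I}x_tf_t$ and $Y^2=\sum_{I\in\mathcal D}\|y_I\|^2$. Then
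$$6h^3\,x^\top Mx=Y^2+(6h^3-h)\|x\|^2-2\sum_{p\in P}x_p\phi_p,\qquad\phi_p=\sum_{t\ge t_p}W_{tp}\,\gamma(t-p)\,x_t .$$

The suffix starting at $t_p$ is a disjoint union of at most $h$ dyadic intervals. None of them contains $p$, so $W_{tp}$ is constant in $t$ on each. Cauchy–Schwarz gives $\phi_p^2\le h^3\sum_{I\in\mathcal D}\langle f_p,y_I\rangle^2$.

The Gram matrix of $(f_p)_{p\in P}$ has operator norm at most $1+(m-1)\beta\le2$. Hence $\sum_{p\in P}\phi_p^2\le2h^3Y^2$, and
$$2\sum_{p\in P}x_p\phi_p\le\frac{Y^2}2+4h^3\|x\|^2 .$$
Thus $6h^3x^\top Mx\ge Y^2/2+h^3\|x\|^2$. Lemma A.1, applied to the largest interval, gives $Y^2\ge\frac\sigma{2r}(\sum_tx_t)^2$. □

Prepend the coordinate $\sqrt\alpha$ to each row of the lower triangular Cholesky factor of $M-\alpha\mathbf 1\mathbf 1^\top$. This yields unit vectors $a_1,\dots,a_r\in\mathbb R^{r+1}$ with Gram matrix $M$. The vector $a_t$ depends only on the leading $t\times t$ submatrix, and hence only on the pairs $(p,t_p)$ with $t_p\le t$. The vectors can therefore be generated while the mask is being revealed.

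### B.2 A HARD FAMILY

For each arm $i$, the adversary divides time into *segments*, the first beginning in round 1. Suppose that, as round $t$ starts, the current segment began in round $t_0$. Let $P$ consist of the rounds $p\ge t_0$ for which some agent $u$ satisfies
$$I_p^u=i,\qquad p+\max\{d_v(u),\tau_u\}\le t.\tag{7}$$
Let $t_p$ be the first round at which $p$ belonged to $P$. If $t-t_0=r$ or $|P|>m$, a new segment begins in round $t$ with an empty mask.

Each segment has an independent standard Gaussian seed $Z\in\mathbb R^{r+1}$. Let $a_t$ be the vector from Appendix B.1 for the current mask, with time counted from the start of the segment. Instance $j\in[K]$ uses
$$x_t(i)=\langle a_t,Z\rangle-\Delta\mathbf 1\{i=j\},\qquad\ell_t(i)=\mathbf 1\{x_t(i)>0\},\qquad\Delta=\sqrt{\frac{\underline\kappa}{192h^3T}} .$$
Instance $0$ has no shift. We have $\Delta\le1$ because $\underline\kappa\le\sigma\le r\le T$. By (7), every instance is a $\tau$-adversary.

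**Lemma B.2 (The Target Cannot Predict).** *Let $\mathcal H_t$ consist of all the policy's random seeds and the pairs $(I_p^u,x_p(I_p^u))$ with $p+d_v(u)\le t$. Then $\mathcal H_t$ determines $I_t^v$. In instance $j$, the conditional law of $x_t(i)$ given $\mathcal H_t$ is $\mathcal N(-\Delta\mathbf 1\{i=j\},1)$.*

*Proof.* Fix the policy's seeds and reveal the positions $(u,p)$ in lexicographic order of $(p+d_v(u),p)$.

An observation $(u',p')$ available to $u$ in round $p$ satisfies $p'+d_u(u')\le p$. Hence $p'+d_v(u')\le p+d_v(u)$ and $p'<p$, so it is revealed before $(u,p)$. By (7), the segments and vectors of round $p$ depend only on actions with $p'+d_v(u')\le p$, which are also revealed earlier.

Each step therefore measures one Gaussian seed along one direction, both determined by the preceding steps. The same reasoning shows that $\mathcal H_t$ determines $I_t^v$ and the segments and vectors of round $t$. By induction on the measurements, the component of each seed orthogonal to its measured directions remains standard Gaussian.

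A measured direction of the current seed of arm $i$ is a vector $a_p$, where some $u$ has $I_p^u=i$ and $p+d_v(u)\le t$. There are two cases.

- If $p+\tau_u\le t$, then $p$ is in the mask and $t_p\le t$.
- Otherwise $d_v(u)\le t-p<\tau_u$, so $t-p\in H_v$ and $\gamma(t-p)=0$.

In both cases $\langle a_t,a_p\rangle=0$. Since $a_t$ is a unit vector, the claim follows. □

### B.3 PROOF OF THEOREM 4.2

Fix a policy. A standard Gaussian falls in $[0,\Delta]$ with probability at least $\Delta/3$. By Lemma B.2, the regret in instance $j$ is therefore at least
$$\frac\Delta3\sum_{t=1}^T\mathbb P_j(I_t^v\ne j).\tag{8}$$

Every $a_t$ has first coordinate $\sqrt\alpha$. Instance $j$ is thus obtained from instance $0$ by shifting the first coordinate of each seed of arm $j$ by $-\Delta/\sqrt\alpha$. Run the whole interaction in real time, revealing each seed when its segment begins. If $N_j$ counts the segments of arm $j$, the chain rule gives
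$$\operatorname{KL}(\mathbb P_0\|\mathbb P_j)=\frac{\Delta^2}{2\alpha}\,\mathbb E_0N_j .$$

Each arm has at most $T/r$ segments of full length and one last segment. Every other segment contains more than $m$ plays of that arm by agents within distance $r-1$ of $v$. Since $m+1\ge1/\beta$ and $r\le T$, on every execution
$$\frac1K\sum_jN_j\le\frac{2T}r+\frac{\beta\,b_v(r-1)\,T}K .$$
The average divergence is consequently at most $24h^3\Delta^2T/\underline\kappa=1/8$. By Pinsker's and Jensen's inequalities, for every $t$,
$$\frac1K\sum_j\mathbb P_j(I_t^v=j)\le\frac1K+\frac14\le\frac34 .$$
By (8), some instance has regret at least $\Delta T/12\ge\sqrt{\underline\kappa T}/(170h^{3/2})$. □

## C PROOF OF THEOREM 4.3

### C.1 EVALUATING THE TURÁN CONSTANT

Let $\Phi_n(\omega)=\sum_s(1-|s|/n)_+\cos(s\omega)$ be the Fejér kernel. It is nonnegative, and $\Phi_n(0)=n$. Throughout, $r\le D_v$.

**Interval profiles.** Put $n=\min\{r,c\}$, taking $a=c=1$ if the interval is empty. An $r$-admissible sequence is $n$-admissible and vanishes for $0<|s|<a$. Lemma A.1, applied to the all-ones vector of length $a$, gives
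$$\vartheta_v(r)\le1+n/a .$$
Conversely, let $\gamma(0)=1$, let $\gamma(s)=(1-|s|/n)_+/(2a)$ for $|s|\ge a$, and let $\gamma$ vanish elsewhere. Then
$$\widehat\gamma\ge1+\frac{\Phi_n-(2a-1)}{2a}\ge\frac{\Phi_n}{2a}.$$
So $\gamma$ is $n$-admissible and $\sigma(\gamma)\ge\max\{1,n/(2a)\}$. With $\beta=1/(2a)$,
$$\sigma(\gamma)\ge\vartheta_v(r)/3,\qquad\beta n\le\sigma(\gamma).\tag{9}$$
This also proves the formula for $\kappa_v$ in (i).

Next suppose that finite latencies of neighbors differ by at most one. Let $c'$ be the least $d_v(u)$ over agents with $\tau_u=\infty$, or $\infty$ if there are none. All lags from $c'$ on are private. Suppose that $2\le s<c'$ and $d_v(u)\le s<\tau_u$. If $d_v(u)<s$, then $u$ also makes $s-1$ private. Otherwise its neighbor on a shortest path to $v$ does so. The private lags below $c'$ thus form an initial interval, and the profile falls under (i).

**Random profiles.** Here $H_v\cap[1,D_v)$ is a uniformly random subset. Define
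$$\epsilon_r(\omega)=\sum_{0<|s|<r}\Big(1-\frac{|s|}r\Big)\Big(\mathbf 1\{|s|\in H_v\}-\frac12\Big)\cos(s\omega).$$
Its derivative is at most $r^2$ in absolute value. Apply Hoeffding's inequality on a grid of spacing $D_v^{-2}$ and take a union bound. With probability at least $1-\delta$, all $r\le D_v$ and all $\omega$ satisfy $|\epsilon_r(\omega)|\le E_r-1$, where $E_r=C\sqrt{r\log(2D_v/\delta)}$ for a universal $C$.

Define $\gamma$ and $\gamma'$ to be one at zero and, for $s\neq0$,
$$\gamma(s)=\frac{(1-|s|/r)_+}{E_r}\mathbf 1\{|s|\notin H_v\},\qquad\gamma'(s)=\frac{(1-|s|/r)_+}{E_r}\mathbf 1\{|s|\in H_v\}.$$
Their transforms are $1+\big((\Phi_r-1)/2\mp\epsilon_r\big)/E_r$, and both are at least $\Phi_r/(2E_r)$. In particular, $\gamma$ is $r$-admissible and $\sigma(\gamma)\ge r/(2E_r)$.

For any $r$-admissible $\gamma''$, Parseval's identity and Lemma A.1 give
$$1=\sum_s\gamma'(s)\gamma''(s)\ge\frac1{2E_r\,r}\sum_{t,p\in[r]}\gamma''(t-p)\ge\frac{\sigma(\gamma'')}{4E_r}.$$
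Hence $r/(2E_r)\le\vartheta_v(r)\le4E_r$. With $\beta=1/E_r$,
$$\sigma(\gamma)\ge\frac{\vartheta_v(r)}{8C^2\log(2D_v/\delta)},\qquad\beta r\le2\sigma(\gamma).\tag{10}$$

### C.2 MATCHING THE BOUNDS

Write $\kappa=\kappa_v(\tau)$. For $T\ge D^8$, Theorem 4.1 gives the upper bound.

On every graph, an oblivious adversary forces regret $\Omega(\min\{T,\sqrt{(1+K/V)T}\})$ at any given agent (Anonymous, 2027, Appendix E.2). Since $T\ge K$, this suffices when $\kappa\le2(1+K/V)$.

Otherwise let $r$ be the least integer with $\vartheta_v(r)\ge\kappa/2$. We have $2\le r\le D_v$, because $\vartheta_v(1)=1<\kappa/2$ and $\vartheta_v(D_v)\ge\kappa-K/V\ge\kappa/2$. By minimality of $r$,
$$\frac K{b_v(r-1)}\ge\kappa-\vartheta_v(r-1)>\frac\kappa2 .$$
We now apply Theorem 4.2 in each case.

- In case (i), use the $n$-admissible sequence in (9). Since $n\le r$, it gives $1/\underline\kappa\le6/\kappa+2/\kappa$.
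- In case (ii), use the sequence in (10). It gives $1/\underline\kappa=\mathcal O(\log(2D_v/\delta)/\kappa)$.
- In case (iii), use a maximizer of $\vartheta_v(r)$ with $\beta=1$. Since $r\,b_v(r-1)\le K$, it gives $\underline\kappa\ge\vartheta_v(r)/2\ge\kappa/4$.

In all three cases $R_v^*(T,\tau)=\widetilde\Omega(\sqrt{\kappa T})$. □
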